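# Gaussian Kernel Classifiers Need Norm exp(Θ(n^{1/d} log n)) to Overfit Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Belkin, Ma and Mandal proved that a Gaussian kernel classifier which fits $n$ noisy labels in $\mathbb R^d$ with a fixed margin has RKHS norm at least $Ae^{Bn^{1/d}}$. We determine the true growth rate.

We first compare the least such norm with the least degree $D$ of a polynomial separating the labels. For points drawn from a bounded density, the logarithm of the norm is $\frac12D\log D$ up to an explicit error, simultaneously for all labelings of the sample.

We deduce that, for Bayes risk $R>0$, this logarithm lies asymptotically between $\frac1{2d}(d!\,Rn)^{1/d}\log n$ and twice that value. The lower bound holds for every distribution on a bounded domain, and its constant is optimal for every $d$ and $R$. We obtain exact asymptotics for random labels in every dimension, and for arbitrary label noise in dimension one.

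Finally, we find the growth rate for all bandwidths down to $n^{-1/d}\log n$. We also show that for inverse multiquadrics the original exponent $n^{1/d}$ cannot be improved.

## 1 Introduction

How complex must a classifier be in order to fit noisy training data? For kernel machines, complexity is usually measured by the norm in the Reproducing Kernel Hilbert Space (RKHS), and most generalization bounds are increasing functions of this norm. The least norm that fits the data therefore limits what these bounds can say about an overfitted classifier. It is also the reciprocal of the margin of the hard-margin SVM without offset.

Belkin, Ma and Mandal [BMM18, Theorem 1] considered the Gaussian kernel on a bounded domain in $\mathbb R^d$. They showed that, under non-zero label noise, any classifier fitting $n$ examples with a fixed margin has norm at least $Ae^{Bn^{1/d}}$ with high probability. Their proof rests on the fat shattering bound of [Bel18]. It leaves $B$ unspecified and gives no upper bound.

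There were reasons to expect faster growth. A remark in [Bel18] notes that the underlying approximation estimate gains a logarithm for the Gaussian kernel [Wen05, Section 11.4]. The same gain appears in the covering numbers of [Küh11], and in the recent bounds of [KO26] for points on a line or a grid. A lower bound with exponent of order $n^{1/d}\log n$ and an unspecified constant can be extracted from such estimates, and we do not claim that observation as new. For kernels of finite smoothness and for power-law spectra, norm growth and inconsistency are studied in [RZ19, HHLS23, WSH24].

Much less is known in the opposite direction. Classical estimates for the inverse kernel matrix have an exponent of order $q^{-2}$, where $q$ is the least distance between data points [Wen05, Chapter 12]. For a uniform sample this is of order $n^{4/d}$. The Vandermonde estimates of [FY26] require degree at least $n-1$. Moreover, an estimate that ignores the labels cannot reflect the noise level. To our knowledge, no matching upper bound was known.

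Let $M$ be the least norm of a classifier with margin $1$ on the data, let $R$ be the Bayes risk, and put
$$L_n=\frac{(d!\,n)^{1/d}}{2d}\,\log n .$$
Our contributions are the following.

- **The growth rate, with the optimal constant.** For inputs with a bounded density, almost surely
$$R^{1/d}-o(1)\ \le\ \frac{\log M}{L_n}\ \le\ \min\{2R^{1/d},(1-R)^{1/d}\}+o(1).$$
The two sides coincide for random labels. The lower bound needs no density, and for every $d$ and $R$ some distribution attains it (Theorems 1 and 3).

- **A law for every labeling.** With high probability, every labeling of the sample satisfies $\log M=\frac12D\log D+o(n^{1/d}\log n)$, where $D$ is the least degree of a separating polynomial. Every non-constant labeling also satisfies $\log M=O(D\log n)$. The lower bound persists when the margin is required at just one point (Theorem 2).

- **Dependence on the kernel.** For bandwidth $\sigma\ge n^{-1/d}\log n$, the order of $\log M$ is $n^{1/d}\log(1+\sigma^2n^{1/d})$. For inverse multiquadrics it is $n^{1/d}$ (Section 6).

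We add three comments on these results.

**Logarithmic generalization bounds also diverge.** The bound of [Bel18] has order $\log^{d/2}(n\|h\|)/\sqrt n$. The theorem of [BMM18] only keeps this quantity away from zero. For overfitted classifiers it in fact grows at least as fast as $\log^{d/2}n$.

**Kernels and polynomials.** Gaussian kernels are known to behave like polynomials when $n$ is fixed and $\sigma\to\infty$ [BU21]. Here $\sigma$ is fixed and $n\to\infty$. The difficulty is that a separating polynomial might have an extremely small margin. Our main step shows that a slight increase in degree repairs this, for all labelings at once.

**What is not determined.** All asymptotics are for fixed $d$. For a given distribution with $d\ge2$ and $0<R<1/2$, we locate $\log M/L_n$ within a factor of at most $2$, but we do not prove that it converges. Theorem 2 reduces that question to one about polynomials alone.

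## 2 Setup

Let $\mathcal H_\sigma$ be the RKHS on $\mathbb R^d$ of the kernel $\exp(-|x-z|^2/2\sigma^2)$, with norm $\|\cdot\|_\sigma$. After a translation and a dilation, which only change $\sigma$, a bounded domain lies in $Q=[-1,1]^d$. We write $\|f\|_Q=\max_Q|f|$.

The examples $(x_i,y_i)$ are drawn independently from a distribution $P$ on $Q\times\{-1,1\}$. Put
$$\eta(x)=P(y=1\mid x),\qquad R(B)=\mathbb E\big[\min(\eta(x),1-\eta(x))\,1_{x\in B}\big],\qquad R=R(Q).$$
The noise assumption of [BMM18] is $R>0$.

Let $\Pi_k$ be the space of real polynomials of total degree at most $k$. Its dimension $N_k=\prod_{i=1}^d(1+k/i)$ satisfies
$$1+k^d/d!\le N_k\le(k+1)^d,\qquad N_k\sim k^d/d!.$$
Positive constants $C,c$ may change from line to line. Through Section 4 they depend only on $d$.

We use four standard facts.

**(F1)** [SHS06] The functions $e^{-|x|^2/2\sigma^2}x^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H_\sigma$.

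**(F2)** [Wen05, Theorem 10.12] Let $K(x,z)=\int e^{i\omega\cdot(x-z)}\hat K(\omega)\,d\omega$, with $\hat K$ positive, even and integrable. Its RKHS consists of the real functions $h(x)=\int e^{i\omega\cdot x}\hat h(\omega)\,d\omega$ with $\|h\|^2=\int|\hat h|^2/\hat K<\infty$. For $\mathcal H_\sigma$, the function $\hat K$ is the density of $\mathcal N(0,\sigma^{-2}I)$.

**(F3)** (Remez inequality [BG73].) For $k\ge1$, non-zero $p\in\Pi_k$ and $\theta>0$, the set $\{x\in Q:|p(x)|\le\theta^k\|p\|_Q\}$ has volume at most $4d\theta\operatorname{vol}(Q)$.

**(F4)** [Cov65] An $N$-dimensional space of functions produces at most $2\sum_{j<N}\binom{m-1}{j}\le\sum_{j\le N}\binom mj$ strict sign patterns on $m\ge1$ points. The first bound is attained if any $N$ or fewer of the evaluation functionals are linearly independent.

A non-zero polynomial vanishes only on a null set. Hence independent points with densities are almost surely in *general position*: for every $k$, the evaluations at any $N_k$ or fewer of them are linearly independent on $\Pi_k$.

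**Margin versus sign.** A function $f$ *separates* a labeling $y\in\{-1,1\}^n$ if $y_if(x_i)>0$ for all $i$. With $\inf\emptyset=\infty$, define
$$
\begin{aligned}
D&=\inf\{k:\text{ some }p\in\Pi_k\text{ separates }y\},\\
M&=\inf\{\|h\|_\sigma:\ y_ih(x_i)\ge1\text{ for all }i\},\\
M_0&=\inf\{\|h\|_\sigma/\|h\|_Q:\ h\ne0,\ y_ih(x_i)\ge0\text{ for all }i\}.
\end{aligned}
$$
Since $\|h\|_Q\le\|h\|_\sigma$, we have $1\le M_0\le M$.

The proof in [BMM18] uses margin $t$ at every training point, and the least norm is then $tM$. Their definition of $t$-overfitting asks for the margin only on a fixed fraction of the points. Under either reading, the least norm lies between $tM_0$ and $tM$.

The following standard estimates connect $\mathcal H_\sigma$ with polynomials.

**Lemma 1.** *Let $k\ge1$.*

1. *If $p\in\Pi_{k-1}$ is the Taylor polynomial of $h\in\mathcal H_\sigma$ at $x_0$, then*
$$|h(x)-p(x)|\le\|h\|_\sigma\,\frac{(\sqrt2\,|x-x_0|/\sigma)^k}{\sqrt{k!}}.$$
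2. *If $p=\sum p_\alpha x^\alpha\in\Pi_k$, then $\sum|p_\alpha|\le C^k\|p\|_Q$ and*
$$\|e^{-|x|^2/2\sigma^2}p\|_\sigma\le C^k\max(1,k\sigma^2)^{k/2}\|p\|_Q .$$

*Proof.* By (F2) and Cauchy–Schwarz, the $k$-th derivative of $h$ in any unit direction is bounded by $\|h\|_\sigma\sigma^{-k}\sqrt{(2k-1)!!}$. Since $(2k-1)!!\le2^kk!$, Taylor's theorem gives part 1.

Expand $p$ in products of Chebyshev polynomials. There are $N_k$ coefficients, each at most $2^d\|p\|_Q$ in absolute value. By the three-term recurrence, the absolute values of the monomial coefficients of each product sum to at most $3^k$. This bounds $\sum|p_\alpha|$. By (F1), the squared norm in part 2 equals $\sum p_\alpha^2\,\alpha!\,\sigma^{2|\alpha|}$, and $\alpha!\le k^{|\alpha|}$. ∎

## 3 Noisy Labels Force High Degree and Large Norm

We first estimate the degree needed to separate noisy data. Parts 1 and 2 below are applications of Cover's count (F4). Part 4 is the classical limit for the number of runs (cf. [HP99]).

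**Proposition 1.**

1. *For any $P$ and any Borel set $B$, the probability that some $p\in\Pi_k$ separates the examples lying in $B$ is at most $\Pr(\mathrm{Bin}(n,R(B))\le N_k)$.*

*If $x$ has a density, then also:*

2. *$\Pr(D>k)\le\Pr(\mathrm{Bin}(n,1-R)\ge N_k)$.*
3. *Almost surely, if some $g\in\Pi_j$ has $y_ig(x_i)\le0$ for fewer than $N_k$ indices, then $D\le j+2k$.*
4. *If $d=1$, then $D/n\to\mathbb E[2\eta(1-\eta)]$ almost surely.*

*Proof.* We may generate each label as follows. With probability $2\min(\eta,1-\eta)$ toss a fair coin, and otherwise use the Bayes label. In parts 1 and 2, condition on the points and on which of them receive coins.

1. The number $m$ of coin points in $B$ has law $\mathrm{Bin}(n,2R(B))$. By (F4), they can be separated with conditional probability at most $\Pr(\mathrm{Bin}(m,\frac12)\le N_k)$. Averaging over $m$ gives the claim.

2. Let $m$ be the total number of coin points and put $N'=N_k-(n-m)$. Suppose $m,N'\ge1$. The polynomials in $\Pi_k$ that vanish at the other $n-m$ points form a space of dimension $N'$. By general position, the equality case of (F4) applies to it. So it contains a separator of the coin points, except with probability $\Pr(\mathrm{Bin}(m-1,\frac12)\ge N')$. Adding a small multiple of a polynomial in $\Pi_k$ that interpolates the other labels gives a separator of all the data.

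   The conditional probability of $D>k$ is thus at most $\Pr(n-m+\mathrm{Bin}(m,\frac12)\ge N_k)$. This bound also holds trivially if $m=0$ or $N'\le0$. Unconditionally, $n-m+\mathrm{Bin}(m,\frac12)$ has law $\mathrm{Bin}(n,1-R)$.

3. Let $S$ be the set of points with $y_ig(x_i)\le0$. By general position, no other sample point is a common zero of the polynomials in $\Pi_k$ vanishing on $S$. So a generic such polynomial $q$ is non-zero at all other sample points. Let $u\in\Pi_k$ interpolate the labels on $S$. Then $gq^2+\epsilon u$ separates the data for small $\epsilon>0$.

4. Order the points increasingly and write $\eta_i=\eta(x_i)$. Then $D$ is the number of sign changes of the labels. Its mean given the points differs from $\sum2\eta_i(1-\eta_i)$ by at most $1+\sum|\eta_{i+1}-\eta_i|$. For any Lipschitz $f$, the last sum is at most $2\operatorname{Lip}(f)+2\sum|\eta_i-f(x_i)|$. Lipschitz functions are dense in $L^1$ of the law of $x$, so this sum is $o(n)$ almost surely. Changing one label changes $D$ by at most $2$. The bounded differences inequality, Borel–Cantelli and the law of large numbers now give the limit. ∎

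As in [Bel18], we pass from a ball in the RKHS to a finite-dimensional space. Using $\Pi_k$ with Cover's count loses nothing in the leading constant.

**Theorem 1.** *Let $P$ be arbitrary, let $B$ be a cube of side $2\ell$, and let $0<\epsilon<1$. Suppose $k\ge1$ satisfies $N_{k-1}\le(1-\epsilon)R(B)n$. Then, with probability at least $1-e^{-\epsilon^2R(B)n/2}$,*
$$M\ge\sqrt{k!}\,\Big(\frac{\sigma}{\ell\sqrt{2d}}\Big)^k\quad\text{for all }\sigma>0.\tag{1}$$
*In particular, for fixed $\sigma$, almost surely $\liminf_n\log M/L_n\ge R^{1/d}$.*

*Proof.* Suppose $h$ has margin $1$ and norm below the right side of (1). By Lemma 1, its Taylor polynomial of degree $k-1$ at the center of $B$ differs from $h$ by less than $1$ on $B$. That polynomial separates the examples in $B$. Proposition 1 and the Chernoff bound give the stated probability.

For the last claim we may assume $R>0$. Take $B=Q$ and the largest admissible $k$, so that $k\sim((1-\epsilon)d!\,Rn)^{1/d}$. The logarithm of the right side of (1) is then asymptotic to $((1-\epsilon)R)^{1/d}L_n$. Apply Borel–Cantelli and let $\epsilon\to0$. ∎

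## 4 Every Large Subset of a Random Sample Controls Polynomials

To reverse Theorem 1 we need a separating polynomial with a controlled margin. The support vectors depend on the labels, so our estimates must hold for all subsets of the sample.

Consider finitely many independent random points $x_i\in\mathbb R^d$ such that
$$\sum_i\Pr(x_i\in A)\le\mu\,\frac{\operatorname{vol}(A)}{\operatorname{vol}(Q)}\quad\text{for all Borel }A\subset Q .$$
We call the set $X$ of those points that fall in $Q$ a *$\mu$-sample*. It is almost surely in general position. In this section $n\ge4$ is only a parameter governing the failure probability.

The first lemma combines (F3) with a sample compression argument in the style of [LW86].

**Lemma 2.** *Let $X$ be a $\mu$-sample. With probability at least $1-n^{-4}$, the following holds for all $k\ge1$, all $1\le s\le N_k$, all $S\subset X$ with $|S|\ge N_k+s$, and all $p\in\Pi_k$:*
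$$\|p\|_Q\le\exp\Big(\frac{Ck}{s}\Big[N_k\log\Big(e+\frac{\mu}{N_k}\Big)+\log n\Big]\Big)\max_S|p| .$$

*Proof.* Fix $k$ and $s$. Put $N=N_k$ and $G=8de(e+\mu/N)$, and define $\theta$ by $\theta^s=n^{-4}G^{-2N}$. It suffices to prove the inequality with the factor $\theta^{-k}$.

Suppose it fails for some $S$. By general position, $\{p\in\Pi_k:\max_S|p|\le1\}$ is a bounded polytope. By convexity, one of its vertices $p$ has $\|p\|_Q>\theta^{-k}$. This vertex is determined by $N$ points of $S$ and the values $\pm1$ that it takes there. At least $s$ further points lie in $\{x\in Q:|p(x)|\le1\}$, which has relative volume at most $4d\theta$ by (F3).

Sum over the $N$ indices, their signs and the $s$ further indices. By independence, the probability of failure is at most
$$\frac{(2\mu)^N}{N!}\cdot\frac{(4d\theta\mu)^s}{s!}\le\Big(\frac{2e\mu}{N}\Big)^N\Big(\frac{4de\mu}{s}\Big)^s\theta^s\le2^{-N-s}G^{2N}\theta^s=2^{-N-s}n^{-4}.$$
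The second inequality uses $s\le N$ and the fact that $(e+\mu/s)^s$ increases with $s$. Summing over $k$ and $s$ finishes the proof. ∎

For weights $w:X\to\mathbb R$, let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the numbers $|w(x)|$ in decreasing order, followed by zeros. The *top $m$ points* are those carrying the first $m$ of these numbers, with ties broken in a fixed way. Put
$$\delta_k(w)=\max\Big\{\sum_{x\in X}w(x)p(x):\ p\in\Pi_k,\ \|p\|_Q\le1\Big\}.$$

The next lemma is the main step. It says that weights which nearly annihilate $\Pi_{a+b}$ must be spread over at least $N_a+N_b$ points. The statement resembles no-gaps delocalization for random matrices [RV16]. The linear system in its proof is borrowed from Welch–Berlekamp decoding [WB86].

**Lemma 3.** *There is an integer $b_*\ge3$, depending only on $d$, with the following property. Let $X$ be a $\mu$-sample with $1\le\mu\le n^2$. With probability at least $1-n^{-3}$, for all integers $a\ge b\ge b_*$ with $N_a+N_b\le\mu$,*
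$$\|p\|_Q\le\Lambda\max_S|p|\qquad\text{for all }p\in\Pi_a\text{ and }S\subset X\text{ with }|S|\ge N_a+N_b,\tag{2}$$
$$w_{(1)}\le\Lambda\big(w_{(N_a+N_b)}+\delta_{a+b}(w)\big)\qquad\text{for all }w:X\to\mathbb R,\tag{3}$$
*where*
$$\log\Lambda=C\,(a/b)^d\big[a\log(e+\mu/a^d)+\log a\,\log n\big].$$

*Proof.* Add $\lceil\mu\rceil$ independent uniform points of $Q$ to $X$, and give them weight zero. This changes neither side of (3). Now $X$ is a $3\mu$-sample with $|X|\ge\mu$.

By Markov's inequality, $|X|\le n^7$ except with probability $3n^{-5}$. Any two points are at least $n^{-9}$ apart in the maximum norm, except with probability $(3\mu)^2n^{-9d}\le9n^{-5}$. We assume these two properties and the conclusion of Lemma 2. The total failure probability is at most $n^{-3}$.

Put $\phi(k)=k\log(e+\mu/k^d)$. For $1\le k\le k'$,
$$\phi(k)\le k\log(e+\mu/k'^d)+dk\log(k'/k)\le(1+2d)\sqrt{k/k'}\;\phi(k').\tag{4}$$
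Lemma 2 with $k=a$ and $s=N_b-1\ge b^d/d!$ gives (2). To prove (3), fix $w$ and write
$$\delta=\delta_{a+b}(w),\qquad W(m)=w_{(m)}+\delta,\qquad m(k)=N_k+\lceil N_k/2\rceil .$$

*One step.* We claim that for $1\le b'\le a'\le a$ with $b'\le b$,
$$W(m(b'))\le\exp\big(C(a'/b')^d[\phi(a')+\log n]\big)\,W(N_{a'}+N_{b'}).\tag{5}$$
We may assume $w_{(m(b'))}>0$. Let $S$ be the top $N_{a'}+N_{b'}-1$ points, and let $T\subset S$ be the top $m(b')$ points. The linear system
$$p(x)=w(x)q(x)\quad(x\in S),\qquad p\in\Pi_{a'},\ q\in\Pi_{b'},$$
has more unknowns than equations. Take a solution $(p,q)\ne(0,0)$ and put $v=\max_S|p|$.

Apply Lemma 2 to $p$ on $S$ with $s=N_{b'}-1$, and to $q$ on $T$ with $s=\lceil N_{b'}/2\rceil$. Using (4), we obtain
$$\|p\|_Q\le\Gamma v,\qquad\|q\|_Q\le\frac{\Gamma v}{w_{(m(b'))}},\qquad\text{where }\log\Gamma=C(a'/b')^d[\phi(a')+\log n].$$
In particular $v>0$. The product $pq$ lies in $\Pi_{a+b}$, and $|w|\le w_{(N_{a'}+N_{b'})}$ outside $S$. Therefore
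$$v^2\le\sum_Sp^2=\sum_Swpq\le\big(\delta+n^7w_{(N_{a'}+N_{b'})}\big)\|pq\|_Q\le\frac{n^7\,\Gamma^2v^2\,W(N_{a'}+N_{b'})}{w_{(m(b'))}} .$$
Cancelling $v^2$ and rearranging proves (5).

*Iteration.* Let $\kappa=(4/5)^{1/d}$, $\beta=\lceil2/(1-\kappa)\rceil\ge10$ and $b_*=2N_\beta$. Put $b_0=b$ and $b_{j+1}=\lceil\kappa b_j\rceil$, and stop at the first $J$ with $b_J<\beta$. For $j<J$,
$$b_{j+1}\le\tfrac{1+\kappa}2\,b_j,\qquad 2N_{b_{j+1}}\ge2\kappa^dN_{b_j}=\tfrac85N_{b_j}\ge m(b_j).$$
The first inequality gives $J\le C\log a$ and, by (4), $\sum_j\phi(b_j)\le C\phi(a)$. The second gives $W(2N_{b_{j+1}})\le W(m(b_j))$.

Apply (5) once with $(a',b')=(a,b)$, and then with $a'=b'=b_j$ for $j=1,\dots,J$. Since $m(b_J)\le b_*$, we obtain
$$W(b_*)\le\exp\big(C(a/b)^d[\phi(a)+\log a\,\log n]\big)\,W(N_a+N_b).\tag{6}$$

*The largest weights.* For each of the points ranked $2,\dots,b_*$, choose an affine function of one coordinate that vanishes there, equals $1$ at the top point, and is bounded by $2n^9$ on $Q$. The product of these functions lies in $\Pi_{a+b}$. Testing $w$ against it gives
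$$w_{(1)}\le(2n^9)^{b_*}\big(\delta+n^7w_{(b_*)}\big)\le n^CW(b_*).$$
Together with (6), this proves (3). ∎

## 5 The Degree Determines the Norm of Overfitted Classifiers

In this section $\sigma$ is fixed. Constants may depend on $d$, on $\sigma$ and on a bound $\rho$ for the density of $x$. In the next theorem the labels may be chosen adversarially after the points are seen.

**Theorem 2.** *Let $x_1,\dots,x_n$ be drawn independently from a density on $Q$ bounded by $\rho$. For large $n$, with probability at least $1-n^{-3}$, every non-constant labeling $y\in\{-1,1\}^n$ satisfies*
$$\tfrac12D\log D-C\Delta\ \le\ \log M_0\ \le\ \log M\ \le\ \tfrac12D\log D+C\Delta,$$
*where*
$$\Delta=D\,(\log n)^{\frac d{d+1}}\,\big(\log(e+n/D^d)\big)^{\frac1{d+1}}.$$
*In particular $\log M\le CD\log n$. On the same event, every labeling satisfies*
$$\frac{\log M}{L_n}=\frac{D}{(d!\,n)^{1/d}}+O\big((\log n)^{-\frac1{d+1}}\big),\tag{7}$$
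*and the same holds with $M_0$ in place of $M$.*

*Proof.* Let $k_n$ be the least $k$ with $N_k\ge n$. General position gives $D\le k_n$. Also $k_n\le\min(n,Cn^{1/d})$ and $N_{k_n}\le(d+1)n$. The points form a $\mu$-sample with $\mu=(2^d\rho+2d+2)n$. We work on the event of Lemma 3, which then covers all $b_*\le b\le a\le k_n$.

*Parameters.* Fix a labeling with $D\ge1$, and put
$$\lambda=\log(e+n/D^d),\qquad\epsilon=\Big(\frac{\lambda}{2\log n}\Big)^{\frac1{d+1}}\le1,\qquad b=\max(\lceil\epsilon D\rceil,b_*).$$
Both $\epsilon D\log n$ and $\epsilon^{-d}D\lambda$ are constant multiples of $\Delta$. Considering $k\le n^{1/(2d)}$ and $k>n^{1/(2d)}$ separately shows that
$$\log(2k)\log n\le Ck\log(e+n/k^d)\qquad(1\le k\le n).$$
It follows that $D$, $\log n$ and $b\log n$ are all at most $C\Delta$.

We will use only values of $a$ with $\max(b,D/3)\le a\le\max(D,b_*)$. For these, $a/b\le1/\epsilon$, and the constant of Lemma 3 satisfies
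$$\log\Lambda\le C\epsilon^{-d}D\lambda\le C\Delta .$$

*Duality.* Given such an $a$, put $m=N_a+N_b$ and
$$\gamma=\max_{p\in\Pi_{a+b},\ \|p\|_Q\le1}\ \min_i\,y_ip(x_i)\ \ge\ 0 .$$
By the minimax theorem there are weights $w_i$ with $y_iw_i\ge0$, $\sum|w_i|=1$ and $\delta_{a+b}(w)=\gamma$. By (3),
$$1/n\le\Lambda\,(w_{(m)}+\gamma).\tag{8}$$

*Upper bound.* Take $a=\max(D,b_*)$, and let $p_0\in\Pi_a$ separate the labels, with $\|p_0\|_Q=1$. The signs of $w$ and $p_0$ agree, so
$$\sum_i|w_i|\,|p_0(x_i)|=\sum_iw_ip_0(x_i)\le\gamma .$$
If $m\le n$, then (2) shows that $|p_0|\ge1/\Lambda$ at one of the top $m$ points, and hence $w_{(m)}\le\Lambda\gamma$. If $m>n$, then $w_{(m)}=0$. In both cases (8) gives $\gamma\ge1/(2n\Lambda^2)$.

Let $p$ attain $\gamma$. The function $h=\gamma^{-1}e^{(d-|x|^2)/2\sigma^2}p$ has margin at least $1$. The number $k=a+b$ satisfies $k\le D+2b$ and $k\le CD$. By Lemma 1,
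$$\log M\le\log(2n\Lambda^2)+Ck+\tfrac12k\log k\le\tfrac12D\log D+C\Delta .$$

*Lower bound.* If $D\le2b$, then $D\log D\le C\Delta$, and $M_0\ge1$ suffices. Otherwise take $a=D-1-b$, which is at least $\max(b,D/3)$. No polynomial in $\Pi_{a+b}$ separates the labels, so $\gamma=0$. Thus $w$ annihilates $\Pi_{a+b}$. By (8), $w_{(m)}\ge1/(n\Lambda)$, and in particular $m\le n$.

Let $h\ne0$ satisfy $y_ih(x_i)\ge0$ for all $i$. Let $p\in\Pi_a$ be its Taylor polynomial at $0$, and put $\tau=\|h-p\|_Q$. Then
$$\sum_i|w_i|\,|h(x_i)|=\sum_iw_i\,(h-p)(x_i)\le\tau .$$
So $|h|\le n\Lambda\tau$ and $|p|\le2n\Lambda\tau$ at the top $m$ points. By (2) and Lemma 1,
$$\|h\|_Q\le3n\Lambda^2\tau\le3n\Lambda^2\,\frac{(\sqrt{2d}/\sigma)^{D-b}}{\sqrt{(D-b)!}}\,\|h\|_\sigma .$$
Since $(D-b)!\ge(D/e)^DD^{-b}$, we conclude that $\log M_0\ge\frac12D\log D-C\Delta$.

*Proof of (7).* For $1\le D\le Cn^{1/d}$, both $D\lambda$ and $D\,|\log(D/n^{1/d})|$ are $O(n^{1/d})$. Hence
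$$\tfrac12D\log D=\tfrac{D}{2d}\log n+O(n^{1/d}),\qquad\Delta=O\big(n^{1/d}(\log n)^{\frac d{d+1}}\big).$$
Dividing by $L_n$ gives (7). A constant labeling has $D=0$ and $1\le M_0\le M\le e^{d/2\sigma^2}$, so it also satisfies (7). ∎

We can now give the sharp form of [BMM18, Theorem 1].

**Theorem 3.**

1. *Suppose $x$ has a bounded density. Then almost surely*
$$R^{1/d}\le\liminf_{n\to\infty}\frac{\log M}{L_n}\le\limsup_{n\to\infty}\frac{\log M}{L_n}\le\min\{2R^{1/d},\,(1-R)^{1/d}\}.$$
*For random labels, that is $R=1/2$, the ratio converges to $2^{-1/d}$. For $d=1$ it converges to $\mathbb E[2\eta(1-\eta)]$. All of this also holds for $M_0$.*

2. *For every $d$ and every $R\in(0,\frac12]$, there is a distribution with Bayes risk $R$ for which $\log M/L_n\to R^{1/d}$ almost surely. Hence the constant in Theorem 1 is optimal.*

*Proof.* 1. By (7) and Borel–Cantelli, it suffices to prove the claims for $D/(d!\,n)^{1/d}$. Recall that $N_k\sim k^d/d!$. Parts 1 and 2 of Proposition 1, with the Chernoff bound and Borel–Cantelli, give the bounds $R^{1/d}$ and $(1-R)^{1/d}$. Part 4 gives the limit for $d=1$.

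For the remaining bound, fix $\epsilon>0$. Let $f$ be the $\pm1$-valued Bayes classifier, and choose a polynomial $g$ with $\mathbb E|g(x)-f(x)|\le\epsilon$. Then $P(yg(x)\le0)\le R+\epsilon$. Almost surely, for large $n$, fewer than $(R+2\epsilon)n$ examples have $y_ig(x_i)\le0$. Part 3 of Proposition 1 gives
$$D\le\deg g+(2+o(1))\big((R+2\epsilon)\,d!\,n\big)^{1/d}.$$
Now let $\epsilon\to0$.

2. Let $U$ be the uniform distribution on $Q\times\{-1,1\}$. By part 1 the limit under $U$ is $2^{-1/d}$, which settles $R=1/2$. By Fubini's theorem there is $z\in Q$ such that this limit still holds almost surely when the first example is fixed to be $(z,1)$.

For $R<1/2$, let $P$ draw from $U$ with probability $2R$ and return $(z,1)$ otherwise. Its Bayes risk is $R$. For large $n$, a sample from $P$ consists of copies of $(z,1)$ and $m\sim2Rn$ independent examples from $U$. Therefore $\log M\sim2^{-1/d}L_{m+1}\sim R^{1/d}L_n$. ∎

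Because Theorem 2 covers all labelings, it also applies outside the setting of [BMM18]. We give two consequences, both for bounded densities.

**Training error below the Bayes risk.** Fix $0<\epsilon\le R$, and set $\operatorname{sign}0=1$. With probability tending to one, every $h\ne0$ whose sign has training error at most $R-\epsilon$ satisfies
$$\|h\|_\sigma\ge\|h\|_Q\exp\big(c\,(\epsilon^2n)^{1/d}\log n\big).$$
To see this, let $k$ be the largest integer with $N_k\le c_0\epsilon^2n$. The signs of polynomials in $\Pi_k$ have VC dimension at most $N_k$. By the VC bound [Ver18, Section 8.3] and bounded differences, their training and test errors differ by at most $C\sqrt{N_k/n}+o(1)$ with probability tending to one. This is less than $\epsilon$ when $c_0$ is small. So the labeling $\operatorname{sign}h(x_i)$ has $D>k$, and we apply (7) for $M_0$ to that labeling.

**Vanishing label noise.** Let the labels be the signs of a fixed non-zero polynomial, each flipped independently with probability $R_n\in[n^{\alpha-1},\frac12]$, where $0<\alpha<1$ is fixed. With probability tending to one, $\log M$ has order $(nR_n)^{1/d}\log n$. The lower bound is (1). For the upper bound, part 3 of Proposition 1 gives $D\le C(nR_n)^{1/d}$, and Theorem 2 gives $\log M\le CD\log n$.

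## 6 Fitting Noise: Narrow Gaussians and Inverse Multiquadrics

We now let the bandwidth depend on $n$, and apply the preceding estimates on small cubes. Constants depend only on $d$, $\rho$ and $R$.

**Theorem 4.** *Suppose $x$ has a density bounded by $\rho$, and $R>0$. For large $n$ and any $\sigma\ge n^{-1/d}\log n$, with probability at least $1-3n^{-2}$,*
$$c\,n^{1/d}\log(1+\sigma^2n^{1/d})\le\log M\le C\,n^{1/d}\log(1+\sigma^2n^{1/d}).$$

*Proof.* Put $\nu=n^{1/d}$ and $\zeta=\nu\sigma^2$, so that $\nu\zeta\ge\log^2n$.

*Lower bound.* Let
$$c_1=\tfrac14(R/2)^{1/d},\qquad c_2=\frac{c_1}{2ed},\qquad\ell=\min(1,c_2\zeta/e),\qquad k=\lceil c_1\nu\ell\rceil .$$
Then $\nu\ell\ge c\log^2n$. Cover $Q$ by at most $(2/\ell)^d$ cubes of side $2\ell$. One of them, $B$, has $R(B)\ge R(\ell/2)^d$. For large $n$,
$$N_{k-1}\le k^d\le(2c_1\nu\ell)^d\le nR(B)/2 .$$
By Theorem 1, except with probability $e^{-c\log^2n}$,
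$$\log M\ge\frac k2\log\frac{k\sigma^2}{2ed\ell^2}\ge\frac{c_1\nu\ell}{2}\log\frac{c_2\zeta}{\ell}\ge c\,\nu\log(1+\zeta).$$

*Upper bound.* Now let $\ell=\min(2,A\zeta)$, where the constant $A\ge1$ is chosen below. For large $n$ we have $\nu\ell\ge\log^2n$. Cover $Q$ by at most $n$ cubes $v+\ell Q$.

After rescaling, the points in each doubled cube $v+2\ell Q$ form a $\mu$-sample with $\mu=4\rho n(4\ell)^d$. Since $\rho\ge2^{-d}$, we have $\log^2n\le\mu\le n^2$. The expected number of these points is at most $\mu/4$, so there are fewer than $\mu/2$ of them except with probability $e^{-\mu/12}$. With probability at least $1-2n^{-2}$, this count and Lemma 3 hold in every doubled cube.

Let $a=b$ be the largest integer with $2N_b\le\mu$, and put $k=2b$. For large $n$ we have $b\ge b_*$ and $2N_b\ge\mu/2$. Both $k$ and $\log\Lambda$ are at most $C_1\nu\ell$, with $C_1$ independent of $A$. Each doubled cube has fewer than $2N_b$ points, so (3) becomes $w_{(1)}\le\Lambda\delta_k(w)$.

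The right side is the support function of the compact convex set of value vectors of $\{p\in\Pi_k:\|p\|_Q\le\Lambda\}$. That set therefore contains every coordinate vector. Also, $x_i\in v+\ell Q$ implies $x_i+\ell Q\subset v+2\ell Q$. Writing $u_{ij}=(x_j-x_i)/\ell$, we obtain polynomials $p_i\in\Pi_k$ with
$$\|p_i\|_Q\le\Lambda,\qquad p_i(0)=1,\qquad p_i(u_{ij})=0\ \text{ whenever }j\ne i\text{ and }u_{ij}\in Q .$$
For $u\notin Q$, Lemma 1 gives $|p_i(u)|\le C^k\Lambda|u|^k\le e^{C_2\nu\ell|u|^2}$, with $C_2\ge1$ independent of $A$. Take $A=4C_2$ and define
$$h_i(x)=e^{-|x-x_i|^2/2\sigma^2}\,p_i\big((x-x_i)/\ell\big).$$

If $\ell=2$, every $u_{ij}$ lies in $Q$. Otherwise $\ell^2/2\sigma^2=2C_2\nu\ell$. In both cases $|h_i(x_j)|\le e^{-\nu\ell}\le1/(2n)$ for $j\ne i$. Hence $h=2\sum_iy_ih_i$ has margin at least $1$.

After translation and dilation, Lemma 1 applies to $h_i$ with bandwidth $\sigma/\ell$. Since $k\sigma^2/\ell^2\le C_1\zeta/\ell$, it gives
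$$\log\|h\|_\sigma\le\log(2n)+C\nu\ell\log(2+\zeta/\ell)\le C\nu\log(1+\zeta).\qquad∎$$

**A note on inverse multiquadrics.** The lower bound $Ae^{Bn^{1/d}}$ is also stated in [BMM18] for kernels such as $K(x,z)=(1+|x-z|^2)^{-\beta}$, $\beta>0$. Theorem 4 shows that for these kernels its exponent is optimal.

Indeed, $K(x,z)=\Gamma(\beta)^{-1}\int_0^\infty u^{\beta-1}e^{-u}e^{-u|x-z|^2}du$. Taking Fourier transforms and keeping only $u\in[|\omega|+1,|\omega|+2]$ gives $\hat K(\omega)\ge c_\beta e^{-2|\omega|}$. For $\sigma\le1$, the Gaussian spectral density is at most $e^{-\sigma^2|\omega|^2/2}\le e^{2/\sigma^2}e^{-2|\omega|}$. By (F2),
$$\|h\|_K\le C_\beta\,e^{1/\sigma^2}\|h\|_\sigma .$$
Under the assumptions of Theorem 4, the choice $\sigma^2=n^{-1/d}$ now yields, with high probability, a classifier with margin $1$ and $\|h\|_K\le C_\beta e^{Cn^{1/d}}$.
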